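# How Many Linear Scores Does Set-Dependent Aggregation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Set-dependent aggregation explains choices by scoring items along $\ell$ latent dimensions, judging each score against the rest of the choice set, and adding the results. In practice the scores are linear, but existing guarantees of expressivity use nonlinear or unparameterized scores.

We determine how many linear scores are needed to reproduce choice probabilities to arbitrary precision. With $d$ attributes, every context-dependent utility that is affine in each non-price attribute is reproduced by $2^{d-1}$ scores. This holds on choice sets of any size and under any distribution. No smaller number suffices, whatever the aggregation mechanism. For utilities of fixed degree $m$, the answer is $d^m$ up to constant and logarithmic factors. The lower bounds follow from a structure theorem for limits in measure: $\ell$ additive terms can make at most $1+\log_2\ell$ scores interact. For the standard model with weights and reference points, we also find the optimal approximation rate for smooth context effects, up to a logarithm. It equals the rate for utilities with no context effects.

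## 1 Introduction

What a person picks depends on what else is offered. Rosenfeld, Oshiba and Singer (2020) model this by *set-dependent aggregation*. Each of $\ell$ score functions places the offered items on a line. A learned mechanism evaluates each item relative to the others on that line, and the $\ell$ evaluations are summed.

The model's main capacity parameter is $\ell$, so one wants to know which behaviors a given $\ell$ can express. The approximation bound of Rosenfeld et al. passes the scores through an auxiliary neural network. Their estimation bounds and experiments use linear scores, for which the question was left open.

Linear scores face a real obstacle. Each term sees a single projection of the choice set, and the terms interact only through addition. It is not clear that they can even multiply the price of one item by the quality of another. We show that they can, and we find what such interactions cost.

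- **Set size does not affect the dimension.** Every polynomial context effect is reproduced by a number of scores that depends only on its degree and the number of attributes.
- **Each interacting attribute doubles the dimension.** Multilinear utilities need exactly $2^{d-1}$ scores. The lower bound allows discontinuous mechanisms, unbounded weights and nearly parallel scores.
- **Context does not slow approximation.** With learned weights and reference points, $\rho$-smooth context effects of any fixed order are approximated at rate $\ell^{-\rho/d}$. This is optimal up to a logarithm.

**Paper organization.** Sec. 2 defines the model, Sec. 3 states the results, and Sec. 4 discusses their limits. Appendices A–C contain the proofs.

### 1.1 Related material

Counting the "selves" needed to explain a behavior goes back to Kalai, Rubinstein and Spiegler (2002) and Ambrus and Rozen (2015). There, each self has an arbitrary utility over finitely many items. Context effects on featurized items are modeled by Pfannschmidt et al. (2019) and Tomlinson and Benson (2021). Xiao and Jia (2026) characterize universality for circuits of linear logit units on finite catalogs. For Deep Sets (Zaheer et al., 2017), uniform universality on sets of $n$ items requires latent dimension at least $d(n-1)$ (Syed, Nambiar and Siegel, 2026).

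Aggregators with linear scores are sums of multivariate ridge functions. Geuchen et al. (2024) give sharp $L^p$ rates for such sums when $p\ge1$. Amsel, Yehudai and Bruna (2024) prove exponential $L^2$ lower bounds for the related class of low-rank attention layers. Such bounds do not transfer to choice probabilities, because a huge utility error on a rare choice set costs little. The number $2^{d-1}$ is also the Waring rank of $x_1\cdots x_d$ (Ranestad and Schreyer, 2011), and Lin, Tegmark and Rolnick (2017) prove a similar bound for smooth shallow networks. Those arguments use exact identities or Taylor coefficients, which are not available for limits in measure.

Our construction evaluates a polynomial at masked inputs and interpolates, as in Beaver and Feigenbaum (1990). The masks come from rounding nearby numbers to a shared grid, an idea used in share conversion (Boyle, Gilboa and Ishai, 2016). The use of a small exceptional set to escape a differential constraint resembles Alberti (1991). Our tree is built by the union-by-size rule for disjoint sets.

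## 2 Model

Items are vectors $x\in\mathbb R^d$ with $d\ge2$, and we call the first attribute *price*. A choice set $s$ of $n$ items is listed as the rows of a matrix $X\in\mathbb R^{n\times d}$, whose columns are $X_1,\dots,X_d$.

A *utility* $u(x|s)$ is given, for each $n$, by a Borel map $u:\mathbb R^{n\times d}\to\mathbb R^n$ that commutes with permutations of the items. It induces choice probabilities $P_u(x|s)\propto e^{u(x|s)}$.

An *aggregator* with $\ell$ linear scores $f_i(x)=\langle\theta_i,x\rangle+b_i$ is a utility of the form

$$g(x|s)=\sum_{i=1}^{\ell}\psi\big(f_i(x)\,\big|\,f_i(s)\big).$$

Here $f_i(s)$ is the multiset of scores in $s$, and the *mechanism* $\psi$ is any Borel function. We denote this class by $\mathcal G_\ell$.

### 2.1 Inductive bias

Rosenfeld et al. use the mechanism

$$\psi(t\,|\,T)=w(T)\,\mu\big(t-r(T)\big),$$

with a learned weight $w$, a learned reference point $r$, and a kinked tanh $\mu$. We take $\mu(t)=\tanh t$ for $t\ge0$ and $\mu(t)=c\tanh t$ for $t<0$, for any fixed $c>0$. We denote this subclass by $\mathcal G^\mu_\ell$.

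### 2.2 Aggregation dimension

For a distribution $D$ over finite choice sets, let

$$\mathrm{tv}_D(g,u)=\mathbb E_{s\sim D}\ \tfrac12\sum_{x\in s}\big|P_g(x|s)-P_u(x|s)\big|.$$

If choices follow $P_u$, the 0/1 error of predicting $\arg\max_x g(x|s)$ exceeds the Bayes error by at most $2\,\mathrm{tv}_D(g,u)$. Ties are broken uniformly at random.

**Definition 1.** The *aggregation dimension* $\ell^*(u,D)$ is the least $\ell$ with $\inf_{g\in\mathcal G_\ell}\mathrm{tv}_D(g,u)=0$. For a class $\mathcal U$, we write $\ell^*(\mathcal U)$ for its supremum over all $u\in\mathcal U$ and all $D$.

When $\ell\ge\ell^*(u,D)$, no test based on finitely many choices can tell $u$ apart from $\mathcal G_\ell$.

**Definition 2.** Let $A$ be a finite, downward-closed set of multi-indices $\alpha=(\alpha_2,\dots,\alpha_d)$. A utility belongs to $\mathcal U_A$ if, for each $n$, it has the form $\sum_{\alpha\in A}u_\alpha$. Each entry of $u_\alpha$ must be a polynomial in $X_2,\dots,X_d$ that is homogeneous of degree $\alpha_a$ in $X_a$. Its coefficients may be arbitrary Borel functions of the prices $X_1$.

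Taking $A=\{0,1\}^{d-1}$ gives the *multilinear* class $\mathcal U_{\rm ml}$. One member is an item's quality, times the average size in the set, times the item's price rank. Taking $A=\{|\alpha|\le m\}$ gives the degree-$m$ class $\mathcal U_m$.

## 3 Theoretical Analysis

### 3.1 The number of scores

**Theorem 1.** *For every $A$, we have $\ell^*(\mathcal U_A)\le|A|$. Moreover:*

1. $\ell^*(\mathcal U_{\rm ml})=2^{d-1}$.
2. *For $1\le m\le d$, there is $c_m>0$, depending only on $m$, with*
$$\frac{c_m\,d^m}{(\log d)^{m-1}}\ \le\ \ell^*(\mathcal U_m)\ \le\ \binom{m+d-1}{m}.$$
3. *For every $m\ge1$, $\ell^*(\mathcal U_m)\ge m(d-1)+1$. This many scores are needed even to approach the Bayes 0/1 error. In particular, $\ell^*(\mathcal U_m)=m+1$ when $d=2$.*

The lower bounds use sets of $d$ items, drawn uniformly from a cube of matrices.

The upper bound depends on allowing rare large errors. Every locally bounded function $h(X\theta)$ satisfies John's (1938) equation $\partial_{11}\partial_{22}=\partial_{12}\partial_{21}$ in the sense of distributions, where $\partial_{ja}=\partial/\partial X_{ja}$. So no number of such terms approximates the log-odds $X_{11}X_{22}$ in $L^1$. Yet two scores reproduce its choice probabilities.

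To see how, take the scores $X_1$ and $X_1+\delta X_2$. Round both to a grid that is fine, but much coarser than $\delta$. They usually round to the same point. Their rescaled remainders are then $\xi$ and $\xi+X_2$, for a common mask $\xi$. Both terms know the prices almost exactly, so they can output approximately $-X_{11}\xi_2$ and $X_{11}(\xi_2+X_{22})$. The mask cancels in the sum. Appendix A nests this construction once for each attribute.

### 3.2 The structure of limits

Each nesting doubles the number of scores. The next theorem shows that this cannot be avoided.

A *ridge sum* is a function $G(X)=\sum_{i=1}^\ell h_i(X\theta_i)$ with Borel $h_i:\mathbb R^n\to\mathbb R$. After merging terms, we always take the directions $\Theta=(\theta_i)$ to be nonzero and pairwise non-parallel. Under an aggregator in $\mathcal G_\ell$, the log-odds of two items form a ridge sum with at most $\ell$ terms.

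Let $\tau$ be a rooted tree on $\{1,\dots,\ell\}$. A *root path* is the set of vertices on a path that starts at the root. Let $\mathcal P_\tau(\Theta)$ be the span, over all root paths $\pi$, of the polynomials in $(X\theta_j)_{j\in\pi}$. Distances between polynomials use the Euclidean norm of their coefficients.

**Theorem 2.** *Let $G_k$ be ridge sums with $\ell$ terms and directions $\Theta_k$. Let $P_k$ be polynomials of bounded degree, and suppose $G_k-P_k\to0$ in measure on a nonempty open set. Then there is a tree $\tau$ of height at most $\log_2\ell$ such that, along a subsequence,*

$$\operatorname{dist}\big(P_k,\mathcal P_\tau(\Theta_k)\big)\to0 .$$

The theorem gives laws that every aggregator of a given size obeys, even in the limit. Let $\nabla_j$ be the gradient in the attributes of item $j$.

**Corollary 1.** *Suppose that, on an open set of matrices, $D$ has a positive density and the log-odds $F$ of two items under $u$ are smooth. If $\ell^*(u,D)<2^{q-1}$, then on that set*

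$$(\nabla_{j_1}\wedge\dots\wedge\nabla_{j_q})F=0\qquad\text{for all }j_1,\dots,j_q.$$

For example, consider a taste for distinctive items, $u(x|s)=(\sum_{y\in s}\|x-y\|^2)^q$. Denote the items by $x^{(j)}$, and let $F$ compare items 1 and 2. For $j_1,\dots,j_q=3,\dots,q+2$, the left side is

$$2^qq!\Big[\textstyle\bigwedge_j(x^{(j)}-x^{(1)})-\bigwedge_j(x^{(j)}-x^{(2)})\Big].$$

So this utility needs at least $2^{q-1}$ scores when $d\ge q$ and $n\ge q+2$.

The case $n=1$ of Theorem 2 concerns ordinary neural networks.

**Corollary 2.** *Suppose $x_1\cdots x_d$ is a limit in measure, on a cube, of networks with one hidden layer of $\ell$ units. The weights and the Borel activation functions may be arbitrary. Then $\ell\ge2^{d/4}/\sqrt{d+1}$.*

### 3.3 Approximation error with weights and reference points

Say that $u$ has *total degree $m$* if, for each $n$, $u(x|s)$ is a polynomial of degree at most $m$ in $(x,X)$ that is symmetric in the rows of $X$. For integers $\kappa\ge0$ and $\rho\ge1$, let $\mathcal C_{\kappa,\rho}$ consist of the context effects of order $\kappa$ on items in $[0,1]^d$:

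$$u(x|s)=\frac1{|s|^\kappa}\sum_{y_1,\dots,y_\kappa\in s}\phi(x,y_1,\dots,y_\kappa),\qquad\|\phi\|_{C^\rho}\le1 .$$

**Theorem 3.**

1. *If $u$ has total degree $m$ and $\ell\ge\binom{m+d}{d}$, then $\inf_{g\in\mathcal G^\mu_\ell}\mathrm{tv}_D(g,u)=0$ for every $D$.*
2. *There are $c_0,C_0>0$, depending only on $d,\kappa,\rho$, such that for all $\ell\ge2$,*
$$c_0(\ell\log\ell)^{-\rho/d}\ \le\ \sup_{D,\ u\in\mathcal C_{\kappa,\rho}}\ \inf_{g\in\mathcal G^\mu_\ell}\mathrm{tv}_D(g,u)\ \le\ C_0\,\ell^{-\rho/d}.$$

Although $\phi$ has $(\kappa+1)d$ arguments, the exponent is that of a single item. The constants do not depend on the size of the choice sets.

## 4 Discussion

With linear scores, the aggregation dimension is governed by how attributes interact, and it does not grow with the number of items.

The results have three limits. First, our mechanisms become larger and more oscillatory as the tolerance shrinks or the sets grow. We therefore make no claim about sample complexity or log-loss. Second, below $2^{d-1}$ scores we prove that the error is bounded away from zero, but we do not estimate the bound. Far fewer scores may suffice for a fixed tolerance. Third, the exponential lower bound concerns choice probabilities. For 0/1 error we prove only part 3 of Theorem 1.

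## A Upper Bounds

Fix $D$ and $\epsilon>0$. After discarding an event of probability $\epsilon$, sets have at most $n_0$ items and all attributes are bounded by some $B$. On any one set, the total variation distance between $P_g$ and $P_u$ is at most $\max_x|g(x|s)-u(x|s)|$. It therefore suffices to approximate $u$ uniformly on an event of probability $1-O(\epsilon)$.

The mechanisms below are Borel. Lusin's theorem, followed by averaging over permutations, makes them continuous at the cost of one more event of probability $\epsilon$. The same step lets us assume that the coefficients in Definition 2 are continuous.

### A.1 Reading masked attributes from one score

Fix $m\ge1$ and scales $1\ge\delta_1\ge\dots\ge\delta_d>0$. For $j\in\{0,\dots,m\}^d$, put $t^j=\sum_a j_a\delta_aX_a$. Scalar functions act on vectors entrywise.

**Lemma 1.** *There is a number $R$, independent of the scales, with the following property. There are functions $z_1,\dots,z_d:\mathbb R\to\mathbb R$ and an event of probability at least $1-2\epsilon$ on which, for all $j$ and $a$,*

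$$z_a(t^j)=\xi_a^j+j_aX_a-\frac{\delta_{a+1}}{\delta_a}\,\xi^j_{a+1}.\tag{1}$$

*The last term is absent when $a=d$. The mask $\xi_a^j\in[0,R]^n$ depends only on $X$ and $j_1,\dots,j_{a-1}$.*

*Proof.* Let $[\cdot]_a$ round down to a grid of spacing $R\delta_a$ with a uniformly random offset, and let $[t]_{d+1}=t$. Write $t^j_{<a}=\sum_{b<a}j_b\delta_bX_b$.

Each entry of $t^j-t^j_{<a}$ has size at most $dmB\delta_a$. So a given entry of $[t^j]_a$ differs from that of $[t^j_{<a}]_a$ with probability at most $dmB/R$. Take $R=n_0d^2m(m+1)^dB/\epsilon$. By a union bound and Fubini's theorem, some fixed offsets give $[t^j]_a=[t^j_{<a}]_a$ for all $j,a$, outside a further event of probability $\epsilon$.

Now define

$$z_a(t)=\frac{[t]_{a+1}-[t]_a}{\delta_a},\qquad \xi_a^j=\frac{t^j_{<a}-[t^j_{<a}]_a}{\delta_a}.$$

Substituting $[t^j]_a=t^j_{<a}-\delta_a\xi_a^j$ gives (1). ∎

We will also use finite differences. Let $c_{k,i}=(-1)^{k-i}/(i!\,(k-i)!)$. For a polynomial $p$ of degree at most $k$,

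$$\sum_{i=0}^k c_{k,i}\,p(i)=\text{the coefficient of }i^k\text{ in }p.\tag{2}$$

For multi-indices $j\le\alpha$, write $c_{\alpha,j}=\prod_a c_{\alpha_a,j_a}$.

### A.2 Proof of the upper bound in Theorem 1

Take $m$ so that $A\subseteq\{0,\dots,m\}^{d-1}$, and set $\delta_a=\delta^{a-1}$. Use one score $t^j$ for each $(j_2,\dots,j_d)\in A$, always with $j_1=1$. Give it the mechanism

$$\psi_j(t)=\sum_{\alpha\in A,\ \alpha\ge j}c_{\alpha,j}\;u_\alpha\big(t,z_2(t),\dots,z_d(t)\big)\in\mathbb R^n .$$

This map commutes with permutations of the items. Hence each of its entries is a function of that item's score and the multiset of scores, as required.

On the event of Lemma 1, all arguments lie in a compact set that does not depend on $\delta$. Also $t^j=X_1+O(\delta)$. By uniform continuity, as $\delta\to0$,

$$\sum_j\psi_j(t^j)=\sum_{\alpha\in A}\sum_{j\le\alpha}c_{\alpha,j}\;u_\alpha\big(X_1,\ \xi_2^j+j_2X_2,\ \dots,\ \xi_d^j+j_dX_d\big)+o(1).$$

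Fix $\alpha$ and sum over $j_d$ first. No mask depends on $j_d$, and $u_\alpha$ is homogeneous of degree $\alpha_d$ in its last argument. By (2), the sum replaces that argument by $X_d$. No remaining mask depends on $j_{d-1}$, so the step can be repeated. The inner sum therefore equals $u_\alpha(X)$, and the total is $u(X)+o(1)$.

It remains to use a single mechanism. The entries of $t^j$ are bounded by $dmB$. Give the scores intercepts spaced $3dmB$ apart, so that their ranges are disjoint. One mechanism $\psi$ can then recognize $j$ from its input, remove the intercept, and apply $\psi_j$. ∎

### A.3 Proof of the upper bounds in Theorem 3

We obtain monomials by differentiating $\mu$, as in Mhaskar (1996). Since $\tanh$ is analytic and not a polynomial, there is $t_0>0$ at which no derivative of $\mu$ vanishes.

Use the $\binom{m+d}{d}$ scores $t^j$ with $|j|\le m$. Intercepts again let $w$ and $r$ recognize $j$. Choose $r$ so that $\mu$ is evaluated at $t_0+\sum_a j_a\delta_ax_a$.

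For each $n\le n_0$, the utility is a finite sum of terms $x^\beta q(X)$. Here $q$ is symmetric in the rows and homogeneous of some degree $\gamma_a$ in each $X_a$, and $\alpha=\beta+\gamma$ satisfies $|\alpha|\le m$. Weights for different terms add, so we treat one term. Give each score $j\le\alpha$ the weight $\delta^{-\beta}c_{\alpha,j}\,q(z_1(t^j),\dots,z_d(t^j))$, where $\delta^{-\beta}=\prod_a\delta_a^{-\beta_a}$. This is a symmetric function of $t^j$.

Work on the event of Lemma 1, and abbreviate $z_b=z_b(t^j)$. By (1), $z_b$ does not depend on $j_{b+1},\dots,j_d$. For $1\le a\le d$, define

$$S_a=\prod_{b>a}\frac{x_b^{\beta_b}}{\beta_b!}\sum_{j_1,\dots,j_a}\Big(\prod_{b\le a}\frac{c_{\alpha_b,j_b}}{\delta_b^{\beta_b}}\Big)\,q\big(z_1,\dots,z_{a-1},\,\xi_a^j+j_aX_a,\,X_{a+1},\dots,X_d\big)\,\mu^{(\beta_{a+1}+\dots+\beta_d)}\Big(t_0+\sum_{b\le a}j_b\delta_bx_b\Big).$$

Also let $S_0=x^\beta q(X)\,\mu^{(|\beta|)}(t_0)/\beta!$. The aggregator outputs $S_d$.

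Take $\delta_1$ small enough that all arguments of $\mu$ exceed $t_0/2$. In $S_a$, expand the $\mu$-factor in $j_a\delta_ax_a$ to order $\beta_a$. The $q$-factor has degree at most $\gamma_a$ in $j_a$. So by (2), summing over $j_a$ removes all Taylor terms of order below $\beta_a$. In the term of order $\beta_a$, it replaces the $a$-th argument of $q$ by $X_a$.

For $a>1$, equation (1) then lets us replace $z_{a-1}$ by $\xi^j_{a-1}+j_{a-1}X_{a-1}$, with error $O(\delta_a/\delta_{a-1})$. Including the Taylor remainder,

$$|S_a-S_{a-1}|\le C(\delta_1,\dots,\delta_{a-1})\,\delta_a .$$

Choosing $\delta_1,\dots,\delta_d$ small in this order makes $S_d$ arbitrarily close to $S_0$. Multiplying the weights by $\beta!/\mu^{(|\beta|)}(t_0)$ proves part 1.

For part 2, Jackson's theorem gives a polynomial of degree $m$ that is uniformly within $Cm^{-\rho}$ of $\phi$. Substituting it for $\phi$ changes $u$ by at most $Cm^{-\rho}$ on sets of every size. The result has total degree $m$. Apply part 1 with $m$ of order $\ell^{1/d}$. ∎

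## B The Structure of Limits

We say that a sequence *vanishes near $0$* if it tends to $0$ in measure on some fixed neighborhood of $0$. We often omit the index $k$. We use the following fact twice.

**(P)** *Suppose polynomials of bounded degree tend to $0$ uniformly on sets $S_k$ that lie in a fixed ball and have measure bounded below. Then their coefficients tend to $0$.*

Otherwise, a normalized subsequence would converge to a nonzero polynomial whose zero set has positive measure.

### B.1 Whitney's theorem in measure

The first lemma adapts the theorem of Whitney (1957). Let $Q\subset\mathbb R^N$ be a cube with the uniform probability measure. For $x,y\in Q$, set

$$\Delta F(x,y)=\sum_{j=0}^M(-1)^j\binom Mj F\Big(x+\frac jM(y-x)\Big).$$

**Lemma 2.** *Let $F_k:Q\to\mathbb R$ be Borel, with $\Delta F_k\to0$ in measure on $Q^2$. Then $F_k-P_k\to0$ in measure for some polynomials $P_k$ of degree less than $M$.*

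*Proof.* All polynomials in this proof have degree less than $M$, and constants depend only on $M$ and $N$. For fixed $x$ and uniform $y$, each sample point with $j\ge1$ is uniform on a subcube and has density at most $M^N$.

*Step 1: integrable functions.* Averaging over $y$ gives $F=\mathbb E_y\Delta F+KF$, where $K$ is a combination of averages over these subcubes. Its kernel $K(\cdot,z)\in L^1(Q)$ depends continuously on $z\in Q$, so $K$ is compact on $L^1(Q)$.

The Peetre–Tartar lemma states that an estimate $\|F\|\le\|\Delta F\|+\|KF\|$, with $\Delta$ bounded and $K$ compact, implies $\operatorname{dist}(F,\ker\Delta)\le C\|\Delta F\|$. By mollification, $\ker\Delta$ consists of the polynomials. Thus

$$\min_P\|F-P\|_1\le C\|\Delta F\|_1.\tag{3}$$

*Step 2: measurable functions.* Suppose $|\Delta F|\le\gamma$ outside a set of probability $\eta$, where $\gamma>0$. Put $a=1/(4M^{N+1})$ and

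$$t^*=\inf\{t\ge0:\ \Pr(|F-P|>t)\le a\text{ for some }P\}<\infty .$$

Take $t>t^*$ and a corresponding $P$.

For all $x$ outside a set of probability $2\eta$, at least half of the $y$ satisfy $|\Delta F(x,y)|\le\gamma$. For at most a quarter of the $y$, one of the $M$ other sample points has $|F-P|>t$. So some $y$ avoids both problems. Since $\Delta P=0$,

$$|F-P|\le T:=\gamma+2^Mt\quad\text{outside a set of probability }2\eta.\tag{4}$$

Let $F'$ be $F-P$ clipped to $[-T,T]$. Then $\Delta F'=\Delta F$ outside a set of probability $C\eta$, and $|\Delta F'|\le2^MT$ everywhere. Hence $\|\Delta F'\|_1\le C(\gamma+\eta t)$.

Assume $2\eta\le a/2$. Apply (3) to $F'$, and then Markov's inequality at level $a/2$. This gives $t^*\le C'(\gamma+\eta t)$. Let $t\downarrow t^*$. Once $C'\eta\le1/2$, we obtain $t^*\le2C'\gamma$.

Now (4) with $t=t^*+\gamma$ gives a polynomial within $O(\gamma)$ of $F$ outside a set of probability $2\eta$. Apply this to $F_k$ with $\gamma_k,\eta_k\to0$. ∎

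### B.2 Splitting a ridge sum

**Lemma 3.** *Let $G_H$ and $G_L$ be sequences of ridge sums with fixed index sets $H$ and $L$ and directions $\theta_i=(1,v_i)$. Suppose $\|v_i\|\le1$ for all $i$, and $\|v_i-v_j\|\ge1/\ell$ for all $i\in H$ and $j\in L$. If $E=G_H+G_L-P$ vanishes near $0$ and $\deg P\le m$, then $G_H-P_H$ vanishes near $0$ for some polynomials $P_H$ of bounded degree.*

*Proof.* For a matrix $U$, let $T_U$ be translation by $U$, and let $\Delta_U=T_U-1$. For $i\in H$ and $j\in L$, the separation gives a vector $b_{ij}$ of bounded norm with $\langle b_{ij},\theta_i\rangle=0$ and $\langle b_{ij},\theta_j\rangle=1$. Put $U_{ij}=U\theta_jb_{ij}^\top$. Then

$$\Delta_U=\Delta_{U_{ij}}+T_{U_{ij}}\Delta_{U-U_{ij}}.$$

The first summand annihilates functions of $X\theta_i$, because $U_{ij}\theta_i=0$. The second annihilates functions of $X\theta_j$, because $(U-U_{ij})\theta_j=0$.

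Multiply these identities over all pairs $(i,j)$ and expand. All the operators commute. If a term uses a first summand for every $i$, it annihilates $G_H$. Otherwise some $i$ uses the second summand for every $j$, and the term annihilates $G_L$. In addition, $\Delta_U^{m+1}$ annihilates $P$.

Let $M=|H||L|+m+1$. It follows that $\Delta_U^MG_H(X)$ is a signed sum of boundedly many values $E(X+\Lambda U)$, where each $\Lambda$ is a linear map of bounded norm. Translation preserves measure, so each of these values vanishes near $0$ as a function of $(X,U)$. Apply Lemma 2 on a small cube. ∎

### B.3 Proof of Theorem 2

The spaces $\mathcal P_\tau(\Theta)$ are invariant under translation. They are also spanned by homogeneous polynomials, so projecting onto them does not raise degrees. Affine changes of variables that are bounded and have bounded inverses therefore preserve the conclusion.

**Normalization.** Translate so that the open set contains $0$. Pass to a subsequence on which the normalized directions converge. Rotate $\mathbb R^d$ so that no limit direction has first coordinate $0$. After rescaling, $\theta_i=(1,v_i)$ with the $v_i$ distinct and bounded. Write $X=(y,Z)$, where $y$ is the first column, so that $X\theta_i=y+Zv_i$.

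**The tree.** Let $I$ be a set of at least two indices, and let $\delta$ be the diameter of $\{v_i\}_{i\in I}$. The graph joining points at distance less than $\delta/\ell$ is disconnected. So $I$ splits into nonempty parts $H$ and $L$, with $|L|\le|H|$, at distance at least $\delta/\ell$ from each other.

Split $\{1,\dots,\ell\}$ recursively in this way. Pass to a subsequence on which the splits are the same for all $k$. Define $\tau_I$ by making the root of $\tau_L$ a child of the root of $\tau_H$. Since $|L|\le|I|/2$, induction shows that $\tau_I$ has height at most $\log_2|I|$.

**Claim.** *Let $I$ be one of the sets in this recursion. Take any bounded sequence of configurations $(v_i)_{i\in I}$ of distinct points that satisfy the separation conditions of the splits within $I$. Let $G$ be ridge sums with these directions, and let $P$ be polynomials of bounded degree. If $G-P$ vanishes near $0$, then $\operatorname{dist}(P,\mathcal P_{\tau_I})\to0$.*

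We prove the claim by induction on $|I|$. Let $*$ be the root of $\tau_I$. After the shear $y\mapsto y+Zv_*$, we may assume $v_*=0$.

If $|I|=1$, then $G$ depends only on $y$. So $P(y,Z)-P(y,Z')$ vanishes near $0$, and by (P) its coefficients tend to $0$. Setting $Z'=0$ proves the claim.

Now let $I=H\cup L$ have diameter $\delta=\delta_k$, so that $\|v_i\|\le\delta$. For a small fixed $a>0$, define

$$e_k(y_0)=\int_{\|y\|,\|Z\|\le a}\min\big\{1,\ |(G-P)(y_0+\delta y,Z)|\big\}\,dy\,dZ .$$

Since $\delta_k$ is bounded, Fubini's theorem gives $\int_{\|y_0\|\le a}e_k\to0$. Hence $e_k\to0$ uniformly on some sets $S_k$ that fill at least half of the ball $\|y_0\|\le a$.

Choose any points $y_k\in S_k$, and put

$$G'(y,Z)=G(y_k+\delta y,Z),\qquad P'(y,Z)=P(y_k+\delta y,Z).$$

Then $G'-P'$ vanishes near $0$. The ridge sum $G'=G'_H+G'_L$ has directions $(1,v_i/\delta)$, which satisfy the hypotheses of Lemma 3. So $P'=P_H+P_L$, with bounded degrees, where both $G'_H-P_H$ and $G'_L-P_L$ vanish near $0$.

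Translating and rescaling the $v_i$ preserves the separation conditions, so the inductive hypothesis applies to $H$ and $L$. It shows that $P'$ is within $o(1)$ of a sum of polynomials in $(y+Zv_j/\delta)_{j\in\pi}$, where $\pi$ ranges over the root paths of $\tau_H$ and $\tau_L$. Each such $\pi$ lies inside a root path of $\tau_I$.

Let $\mathcal M$ be the span, over root paths $\pi$ of $\tau_I$, of the polynomials in $(Zv_j)_{j\in\pi}$. This space does not depend on $y_k$. Setting $y=0$ gives

$$\operatorname{dist}\big(P(y_k,\cdot),\mathcal M\big)\to0 .$$

The points $y_k\in S_k$ were arbitrary, so the convergence is uniform on $S_k$.

Let $P^\perp(y,\cdot)$ be the component of $P(y,\cdot)$ orthogonal to $\mathcal M$. Its coefficients are polynomials in $y$ of bounded degree that tend to $0$ uniformly on $S_k$. By (P), $P^\perp\to0$.

Finally, $P-P^\perp$ is a sum of elements of $\mathcal M$ multiplied by polynomials in $y$. We have $y=X\theta_*$ and $Zv_j=X\theta_j-X\theta_*$, and $*$ lies on every root path. So $P-P^\perp\in\mathcal P_{\tau_I}$. This proves the claim and the theorem. ∎

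## C Lower Bounds

Write $\lambda=\lfloor\log_2\ell\rfloor$. For a set of rows $S=\{j_1<\dots<j_m\}$ and a polynomial $p$, define

$$W_S(p)=(\nabla_{j_1}\wedge\dots\wedge\nabla_{j_m})\,p\,(0)\in\textstyle\bigwedge^m\mathbb R^d .$$

**Lemma 4.** *If $\tau$ has height at most $\lambda$, then all the maps $W_S$ with $|S|=m$ send $\mathcal P_\tau(\Theta)$ into one subspace of dimension at most $\ell\binom{\lambda}{m-1}$.*

*Proof.* By the chain rule, $W_S(p)$ is a combination of wedges $\theta_{i_1}\wedge\dots\wedge\theta_{i_m}$ of distinct vertices on a common root path. Such a set of vertices is specified by its deepest vertex and $m-1$ of that vertex's at most $\lambda$ proper ancestors. ∎

### C.1 Proof of the lower bounds in Theorem 1

Take $n=d$. Let $D$ be uniform on a cube $Q$ of matrices whose prices strictly increase down the rows. We define utilities by first sorting the items by price, which Definition 2 allows. On sets with tied prices or a different size, the utility is $0$.

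**Parts 1 and 2.** Give the cheapest item the utility

$$P(X)=\sum_{|S|=m}\ \prod_{j\in S}X_{jj},$$

and give the other items utility $0$. This utility belongs to both $\mathcal U_{\rm ml}$ and $\mathcal U_m$.

Suppose $\mathrm{tv}_D(g_k,u)\to0$ with $g_k\in\mathcal G_\ell$. The probabilities $P_u$ are bounded away from $0$ on $Q$. So the log-odds of items 1 and 2 under $g_k$ converge to $P$ in measure, and Theorem 2 applies.

We have $W_S(P)=e_{j_1}\wedge\dots\wedge e_{j_m}$, and these vectors form an orthonormal basis of $\bigwedge^m\mathbb R^d$. All of them lie within $o(1)$ of the subspace from Lemma 4. That subspace is therefore eventually the whole space, and

$$\ell\binom{\lambda}{m-1}\ \ge\ \binom dm .$$

For $m=d$, this forces $\lambda\ge d-1$, which proves part 1. For part 2, take $\ell=\ell^*(\mathcal U_m)$. The upper bound gives $\ell\le d^m$, so $\lambda\le m\log_2d$, and the stated bound follows.

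**Part 3.** Let $X^0$ be the center of $Q$, and let $\eta>0$ be small. Give item 1 the utility

$$P(X)=\prod_{j=1}^m\Big(\operatorname{tr}(X-X^0)-\big(j-\tfrac12\big)\eta\Big).$$

Give item 2 utility $0$. Give all other items a constant utility that is lower than both on $Q$.

Let $g\in\mathcal G_\ell$ with $\ell\le m(d-1)$, and let $G$ be its log-odds for items 1 and 2. Divide the directions into $m$ groups of size at most $d-1$. Choose a unit vector $b_j$ orthogonal to group $j$, and put $U_j=\eta\,b_jb_j^\top$. Then $\Delta_{U_1}\cdots\Delta_{U_m}G=0$. Writing $X^S=X+\sum_{j\in S}U_j$, this says

$$\sum_{S\subseteq\{1,\dots,m\}}(-1)^{m-|S|}\,G(X^S)=0 .$$

Suppose $X$ is entrywise within $\eta/(4d)$ of $X^0$. Since $\operatorname{tr}U_j=\eta$, we have $(-1)^{m-|S|}P(X^S)\ge(\eta/4)^m$ for every $S$. So $GP\le0$ at one of the $2^m$ points $X^S$.

It follows that the set where $GP\le0$ and $|P|\ge(\eta/4)^m$ has measure bounded below, independently of $g$. On this set, the most likely item leads by a fixed margin, and $g$ misses it with probability at least $1/2$. The excess 0/1 error is therefore bounded away from $0$. ∎

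### C.2 Proofs of the corollaries

**Corollary 1.** Fix a point $X^0$, and let $P$ be the degree-$q$ Taylor polynomial of $F$ there. Put $P_k(X)=k^qP(X^0+X/k)$. On the unit ball, $P_k$ differs from $k^qF(X^0+X/k)$ by $o(1)$. For each large $k$, the latter function is a limit in measure of ridge sums with at most $\ell=\ell^*(u,D)$ terms. So we can choose such sums $G_k$ with $G_k-P_k\to0$ in measure.

Since $\lambda<q-1$, the subspace in Lemma 4 is zero for $m=q$. Theorem 2 gives $W_S(P_k)\to0$ along a subsequence. But $W_S(P_k)=(\nabla_{j_1}\wedge\dots\wedge\nabla_{j_q})F(X^0)$ for every $k$. ∎

**Corollary 2.** By Theorem 2, $x_1\cdots x_d$ is a limit of sums of $\ell$ homogeneous polynomials, each in at most $\lambda+1$ linear forms. We use the standard count of partial derivatives. Let $m=\lfloor d/2\rfloor$.

The order-$m$ derivatives of such a sum span a space of dimension at most $\ell\binom{m+\lambda}{m}\le\ell^22^{d/2}$. Rank cannot increase in a limit. For $x_1\cdots x_d$, the dimension is $\binom dm\ge2^d/(d+1)$. ∎

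### C.3 Proof of the lower bound in Theorem 3

We follow the counting method of Maiorov and Meir (2000). Let $D$ be concentrated on the single set $s=\{0,1/K,\dots,1\}^d$, which has $N=(K+1)^d$ items.

For each $\sigma\in\{\pm1\}^s$, a sum of disjoint bump functions gives a context-free $u\in\mathcal C_{\kappa,\rho}$ with $u(x|s)=a\sigma_x$. Here $a=c_1K^{-\rho}\le1$, and $c_1$ depends only on $d$ and $\rho$. Let $Z=\sum_xe^{a\sigma_x}\le eN$. Then $P_u(x|s)-1/Z$ has sign $\sigma_x$ and size at least $a/(2eN)$.

For $g\in\mathcal G^\mu_\ell$, the sign of $P_g(x|s)-1/Z$ is that of

$$\sum_{i=1}^\ell w_i\,\mu(\langle\theta_i,x\rangle+b_i)-b,\tag{5}$$

for some real numbers $w_i,b_i,b$. Consider the $V=\ell(d+2)+1$ variables $w_i$, $b$, $e^{2b_i}$ and $e^{2\theta_{ia}/K}$. In these variables, $E_{ix}=e^{2(\langle\theta_i,x\rangle+b_i)}$ is a monomial of degree at most $dK+1$, and the corresponding value of $\tanh$ is $(E_{ix}-1)/(E_{ix}+1)$.

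The signs of the $\ell N$ polynomials $E_{ix}-1$ determine which side of each kink applies. Given these signs, (5) has the sign of a polynomial of degree at most $\ell(dK+1)+1$. By Warren's (1968) bound, $M$ polynomials of degree at most $p$ in $V$ variables take at most $(CMp)^V$ sign vectors. Applying it twice shows that (5) takes at most $\exp(C_d\,\ell\log(\ell K))$ sign vectors on $s$.

By Hoeffding's inequality, each of them lies within Hamming distance $N/4$ of at most an $e^{-N/8}$ fraction of all $\sigma$. Take $K=\lceil C(\ell\log\ell)^{1/d}\rceil$ with $C$ large. Then some $\sigma$ differs from every attainable sign vector on at least $N/4$ items. For this $\sigma$, every $g\in\mathcal G_\ell^\mu$ satisfies

$$\mathrm{tv}_D(g,u)\ \ge\ \frac12\cdot\frac N4\cdot\frac{a}{2eN}\ \ge\ c_0(\ell\log\ell)^{-\rho/d}.\qquad∎$$
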